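# All or Nothing: The Space of Data-Aware Bloom Filters under Hereditary Separability Assumptions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A filter that stores $n$ arbitrary keys from an unbounded universe with false positive rate $\varepsilon$ needs $n\log(1/\varepsilon)$ bits. Learned and data-aware Bloom filters go below this bound by assuming that keys can be separated from non-keys. We determine what such an assumption is worth, for static filters with free random hash functions and for every assumption that survives the deletion of points.

Either no filter ever goes below $n\log(1/\varepsilon)$ bits, or some feature map separates keys from non-keys with a margin, and a vote among random projections gives a filter of $O(\log(n/\varepsilon))$ bits. The constant and the feature map depend only on the assumption. The map is not charged to the filter and need not be efficiently computable. For fixed $\varepsilon$, we also identify all possible space functions up to constant factors. For example, $\sqrt{\log n}$ and $\log\log n$ occur, while $\log^2 n$ and $\sqrt n$ never do.

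Two further results compare designs. For i.i.d. keys, queries of disjoint support and fixed $\varepsilon$, projection scores with a backup filter attain the optimal bits per key as $n\to\infty$, with no separability assumption. At finite $n$ and small $\varepsilon$, the largest factor by which a filter can beat all models trained before the stored keys are chosen is $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.

## 1 INTRODUCTION

The keys stored in a Bloom filter often look different from the non-keys on which it is queried. Kraska et al. [13] turned this difference into memory savings by placing a classifier in front of a small backup filter. Bhattacharya, Gudesa, Bagchi and Bedathur [4] observed that the classifier can itself use up most of the savings. Their Projection Hash Bloom Filter (PHBF) replaces it with a few random projections, selected to separate a key set $X$ from a non-key set $Y$. For three families of distributions whose means move apart as $n$ grows, they bound its memory in terms of the dimension rather than $n$.

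Their work leads to three questions that the analysis of a single construction cannot answer:

- Which separability assumptions allow any filter to save space once the model is counted? Are there useful patterns that projections cannot exploit, even after a change of features?
- How can the memory grow with $n$, and which notion of dimension controls it?
- Can a structure that is fitted to the stored keys do better than a model that generalizes?

In this paper we answer these questions for static filters. We take a separability assumption to be any family of pairs $(X,Y)$ that is closed under deleting points. Being separable by a halfspace, by a decision tree of a given depth, or by a given network architecture are examples. We count every stored bit that depends on the data. Random hash functions and the query program are free, and running time is unrestricted.

### 1.1 Contributions

(1) We prove an all-or-nothing law. If some filter beats $n\log(1/\varepsilon)$ under an assumption, for even one pair $(n,\varepsilon)$, then the assumption is a margin condition in some feature space. A vote among random projections in that space then needs only $O(\log(n/\varepsilon))$ bits (Sections 3 and 4.1).

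(2) We classify the optimal space at fixed $\varepsilon$, up to constant factors. Apart from $n$ itself, the functions that occur are exactly
$$\min\{n,\ D\,\psi(\log(2+n/D))\},$$
where $\psi(1)=1$, $\psi$ is nondecreasing and $\psi(u)/u$ is nonincreasing. The dimension $D$ is a one-way communication complexity (Section 4.2).

(3) We determine the limiting bits per key at fixed $\varepsilon$ for every family of key and query distributions with finite, disjoint supports and i.i.d. keys. Projection models whose size is independent of $n$, together with a backup filter, approach this limit (Section 4.3).

(4) For small $\varepsilon$, we show that fitting the stored keys can beat every model trained before they are chosen by a factor of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and never by more (Section 4.4).

As an application, we obtain tight bounds in all parameters for data with a margin in unbounded dimension (Section 5).

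## 2 RELATED WORK

Carter et al. [5] proved that a filter over a large universe needs
$$m\ge n\log(1/\varepsilon)$$
bits. Later lower bounds allow a bounded number of non-keys [15] or more general error measures [12].

Sandwiched [19], adaptive [8] and partitioned [20] learned Bloom filters optimize the backup structure for a given classifier. Daisy Bloom filters [3] come with a lower bound against all filters. That bound treats one known pair of distributions as free, and it loses an additive $O(n)$ term, so it does not apply to sublinear space. Our Calculation 4.2 is an information-theoretic form of the counting argument behind [3, 5, 12].

The closest precedents for our first theorem are in learning theory. David, Moran and Yehudayoff [9] showed that nontrivial sample compression can be boosted to nearly logarithmic size. Alon, Moran, Schefler and Yehudayoff [1] considered the best probability with which a random hypothesis can fit each realizable sample of size $n$. They showed that it is either $2^{-n}$ for all $n$ or at least inverse polynomial. Theorem 4.1 follows their strategy of extracting a weak predictor and amplifying it. In our setting the non-keys are unlimited in number, the errors are one-sided, and the threshold is exactly the Bloom bound for every $\varepsilon$. To our knowledge, the classification of growth rates and the two comparisons of designs have no earlier counterpart.

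Our dimension $D$ is a known quantity. For concept classes, Feldman and Xiao [10] showed that it agrees up to constants with the representation dimension of Beimel, Nissim and Stemmer [2], and with the sample complexity of pure private learning. The link between bounded communication and margin is due to Linial and Shraibman [16]. Estimating an angle from signs of random projections is standard [7, 14]. Goswami et al. [11] used isoperimetry to bound distance sensitive filters without false negatives, and Calculation 4.10 uses the same idea on a Euclidean grid.

## 3 PROPOSED METHOD

In this section we fix the model and describe a projection-based filter. Logarithms are in base 2, and $L=\log(1/\varepsilon)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

### 3.1 Setting

Let $U$ be a countable universe. An *instance* is a pair $(X,Y)$ of disjoint finite subsets of $U$, called the keys and the non-keys. A *separability assumption* is a nonempty set $\mathcal F$ of instances that is closed under taking subsets of $X$ and of $Y$.

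An $m$-bit *scheme*, with $m\ge1$, consists of:

(1) a random seed $r$, independent of the data, which supplies the hash functions;

(2) a possibly randomized *builder*, which maps the instance and $r$ to a string $M\in\{0,1\}^m$;

(3) a *query rule*, measurable in $r$, which maps $(r,M)$ to a set $A(r,M)\subseteq U$ of accepted points.

A scheme is an *$(n,\varepsilon)$-filter* for $\mathcal F$ if, on every instance in $\mathcal F$ with $|X|\le n$, it accepts all keys and accepts each non-key with probability at most $\varepsilon$. We write $S(n,\varepsilon)$ for the least size of such a filter.

For an integer $t\ge2$, a scheme is a *$t$-classifier* if, on every instance in $\mathcal F$ of any size, it rejects each key with probability at most $2^{-t}$ and accepts each non-key with probability at most $1/4$. We write $C(t)$ for its least size, which may be infinite. The *dimension* of $\mathcal F$ is $D=C(2)$. This is the public-coin one-way communication complexity of telling a key from a non-key.

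Finally, $\mathcal F$ has *margin* $\gamma\in(0,1]$ under a feature map $\Phi$ from $U$ to the unit ball of $\ell^2$ if every instance admits a vector $w$ with $\|w\|\le1$ and
$$\langle w,\Phi(x)\rangle\ge\gamma\quad(x\in X),\qquad \langle w,\Phi(y)\rangle\le-\gamma\quad(y\in Y).$$

### 3.2 Projection Vote Bloom Filter

PHBF requires every projection to accept a point. The *Projection Vote Bloom Filter* (PVBF) asks only for a majority. Following [13], it places the keys that lose the vote in a backup, for which we use a partitioned Bloom filter [6].

We may assume that $w$ and all $\Phi(v)$ are unit vectors, by padding $w$ in one new coordinate and $\Phi$ in another. The seed contains vectors $g_1,\dots,g_k$ with independent standard Gaussian coordinates. The data determines only one sign per vector.

**Algorithm 1: Construction of PVBF**

```
Data: X, Y        input: Φ, γ, k, κ, ε
Find w separating X from Y with margin γ
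for j ← 1 to k do  b_j ← sign⟨g_j, w⟩
// v wins the vote if Σ_j b_j · sign⟨g_j, Φ(v)⟩ ≥ 0
X' ← the keys that do not win the vote
if |X'| > κ then set the overflow flag
else insert X' into a backup of ⌈log(3/ε)⌉ segments of 2κ bits,
     using one independent random hash function per segment
return (b_1, ..., b_k, flag, backup)
```

**Algorithm 2: Query on PVBF**

```
input: PVBF, v
return true if the flag is set, v wins the vote,
       or every segment of the backup accepts v
```

**Time complexity.** Given $w$ and $d$-dimensional features, a query takes $O(kd+L)$ operations. Construction takes the same amount per key.

**Space complexity.** PVBF stores $k+1+2\kappa\lceil\log(3/\varepsilon)\rceil$ bits.

## 4 THEORETICAL BOUNDS ON SPACE

Table 1 lists the notation used in this section.

**Table 1: Notation**

| Notation | Definition |
|---|---|
| $\mathcal F$ | Separability assumption |
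| $n,\ \varepsilon,\ L$ | Number of keys, false positive rate, $\log(1/\varepsilon)$ |
| $r,\ M,\ A$ | Seed, stored string, accepted set |
| $S(n,\varepsilon)$ | Optimal size of a filter |
| $C(t),\ D$ | Optimal size of a $t$-classifier, and $C(2)$ |
| $\Phi,\ \gamma$ | Feature map and margin |

We use one standard fact about mutual information repeatedly. If $z_1,z_2,\dots$ and $r$ are mutually independent and $M$ has $m$ bits, then
$$\sum_i I(z_i;r,M)\le I(z;r,M)\le m.\tag{1}$$

### 4.1 All or Nothing

**Theorem 4.1.** *For every separability assumption $\mathcal F$, the following are equivalent.*

*(a) $S(n,\varepsilon)<nL$ for at least one $n\ge1$ and one $\varepsilon\in(0,1)$.*

*(b) $\mathcal F$ has a positive margin under some feature map.*

*(c) $D<\infty$.*

*If these fail, then for all $n$ and $\varepsilon$,*
$$nL\le S(n,\varepsilon)\le nL+\log\ln(2n/\varepsilon)+O(1).$$
*If they hold, then for all $n$ and all $\varepsilon\le1/4$,*
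$$S(n,\varepsilon)\lesssim D\,\big(L+\log(1+n/D)\big).\tag{2}$$
*In the same range, any feature map with margin $\gamma$ makes PVBF an $(n,\varepsilon)$-filter of $O(\gamma^{-2}(L+\log(1+\gamma^2n)))$ bits.*

The proof rests on five calculations. The first three extract a linear predictor from an arbitrary filter. The last two turn predictors back into filters.

**Calculation 4.2 (Small filters generalize).** *Let $x_1,\dots,x_n$ be drawn i.i.d. from a finitely supported distribution $P$, independently of $r$. Let $M$ be an $m$-bit string such that $A(r,M)$ always contains all the $x_i$. Put $f(v)=\Pr\{v\in A(r,M)\}$, where the probability includes the choice of the $x_i$. Then*
$$\mathbb E_{x\sim P}\log\frac1{f(x)}\le\frac mn .$$

*Proof.* The quantity $I(x_i;r,M)$ is the average, over $x\sim P$, of the KL divergence of the law of $(r,M)$ given $x_i=x$ from its unconditional law. The event $x\in A(r,M)$ has probability 1 under the first law and $f(x)$ under the second. By data processing, the divergence is at least $\log(1/f(x))$. Now sum over $i$ and apply (1). □

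**Calculation 4.3 (From $n$ keys to any number).** *An $m$-bit $(n,\varepsilon)$-filter for $\mathcal F$ yields an $m$-bit scheme that, on every instance in $\mathcal F$, accepts each key with probability at least $2^{-m/n}$ and each non-key with probability at most $\varepsilon$.*

*Proof.* We keep the query rule and change only the builder. Fix an instance $(X,Y)$. The case $X=\emptyset$ is immediate, so assume $X\neq\emptyset$.

Each builder has a vector $f\in[0,1]^{X\cup Y}$ of acceptance probabilities. The seed matters only through the list $(A(r,M)\cap(X\cup Y))_M$, which has finitely many possible values. The vector $f$ is linear in the conditional law of $M$ given this list. Hence the achievable vectors with $f\le\varepsilon$ on $Y$ form a polytope $\mathcal K$.

Let $P$ be any distribution on $X$. Draw $n$ keys from $P$ and run the filter's builder on these keys and $Y$. This is allowed because $\mathcal F$ is closed under subsets. The resulting $f$ lies in $\mathcal K$, and Calculation 4.2 with Jensen's inequality gives $\mathbb E_Pf\ge2^{-m/n}$. By the minimax theorem, a single $f\in\mathcal K$ satisfies this for all $P$, and hence at every $x\in X$. □

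**Calculation 4.4 (Acceptance probabilities are projections).** *For every $m$-bit query rule there is a map $\Phi:U\to\ell^2$ with $\|\Phi(v)\|\le2^{m/2}$ and the following property. However $M$ is chosen, there is a vector $w$ with $\|w\|\le1$ such that $\Pr\{v\in A(r,M)\}=\langle w,\Phi(v)\rangle$ for all $v\in U$.*

*Proof.* Work in the Hilbert space of square-integrable functions of $r$ with values in $\mathbb R^{2^m}$. For $c\in\{0,1\}^m$, set
$$\Phi(v)(r)_c=\mathbf 1\{v\in A(r,c)\},\qquad w(r)_c=\Pr\{M=c\mid r\}.$$
The identity and the norm bounds follow. The closed span of $\Phi(U)$ is separable, so we may project $w$ onto it and embed it in $\ell^2$. □

**Calculation 4.5 (Amplification).** *Run $10j$ independent copies of a $t$-classifier, and accept when at least half of them accept. Then a key is rejected with probability at most $2^{-jt}$, and a non-key is accepted with probability at most $2^{-2j}$. In particular, $C(jt)\le10j\,C(t)$.*

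*Proof.* If each copy errs with probability at most $\delta\le1/2$, the Chernoff bound shows that at least half err with probability at most $(4\delta(1-\delta))^{5j}$. For $\delta=2^{-t}$ we have $4\delta(1-\delta)\le2^{-t/5}$. Indeed, $3/4\le2^{-2/5}$ covers $t=2$, and $2^{2-t}\le2^{-t/5}$ covers $t\ge3$. Apply this with exponent $t$ to keys and exponent 2 to non-keys. □

**Calculation 4.6 (Two backups).**

*(1) Suppose an $m$-bit scheme rejects each key with probability at most $\delta$ and accepts each non-key with probability at most $\varepsilon/3$. For every positive integer $\kappa\ge3n\delta/\varepsilon$, the flag and backup of Algorithm 1 turn it into an $(n,\varepsilon)$-filter of $m+1+2\kappa\lceil\log(3/\varepsilon)\rceil$ bits.*

*(2) Let $s:U\to(0,1]$ be known to the query rule, and let $\beta\in(0,1)$. Any set $X$ with $\sum_{x\in X}\log(1/s(x))\le b$ can be stored in $\lceil\log(2+2^b\ln(1/\beta))\rceil$ bits, so that all of $X$ is accepted and each $y\notin X$ is accepted with probability at most $s(y)+\beta$.*

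*Proof.* (1) By Markov's inequality, the flag is set with probability at most $\varepsilon/3$. Otherwise each segment is at most half full, so the backup accepts a non-key with probability at most $\varepsilon/3$.

(2) Let the seed contain independent uniform values $u_j(v)\in[0,1]$. Store the first $j\le\lceil2^b\ln(1/\beta)\rceil$ for which $u_j(x)\le s(x)$ on all of $X$. Accept $v$ if $u_j(v)\le s(v)$. Each $j$ succeeds with probability at least $2^{-b}$, so all of them fail with probability at most $\beta$. In that case store a code that accepts everything. The choice of $j$ is independent of the values $u_j(y)$ for $y\notin X$. □

*Proof of Theorem 4.1.* **(a) implies (b).** Let $m=S(n,\varepsilon)<nL$, so that $p=2^{-m/n}>\varepsilon$. Calculations 4.3 and 4.4 give a single map $\Phi$ and, for each instance, a vector $w$ with $\langle w,\Phi\rangle\ge p$ on $X$ and $\langle w,\Phi\rangle\le\varepsilon$ on $Y$. Define
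$$\Phi'(v)=\frac{(\Phi(v),\,1)}{\sqrt{2^m+1}},\qquad w'=\frac{(w,\,-(p+\varepsilon)/2)}{\sqrt2}.$$
These vectors lie in the unit ball and give margin $(p-\varepsilon)/\sqrt{8(2^m+1)}>0$.

**(b) implies (c).** The $j$th projection in Algorithm 1 votes for $v$ with probability $\frac12+\frac1\pi\arcsin\langle w,\Phi(v)\rangle$. This is at least $\frac12+\frac\gamma\pi$ for keys and at most $\frac12-\frac\gamma\pi$ for non-keys. By Hoeffding's inequality, the vote errs on each such point with probability at most
$$\exp(-2k\gamma^2/\pi^2).\tag{3}$$
Hence $D\le\lceil7\gamma^{-2}\rceil$.

**(c) implies (2), and hence (a).** Put $\kappa=D$ and $\delta=\varepsilon/(3(1+n/\kappa))$. Calculation 4.5 reduces both errors to $\delta$ using $O(D\log(1/\delta))$ bits, and Calculation 4.6(1) then gives (2). For fixed $\varepsilon$ and large $n$, this is less than $nL$.

For PVBF, take $\kappa=\lceil\gamma^{-2}\rceil$, define $\delta$ in the same way, and take $k=\lceil5\gamma^{-2}\ln(1/\delta)\rceil$. The stated size follows from (3) and Calculation 4.6(1).

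Finally, if (a) fails then $S(n,\varepsilon)\ge nL$ always. For the matching upper bound, use Calculation 4.6(2) with the constant $s=\varepsilon(1-\frac1{2n})$, with $\beta=\frac\varepsilon{2n}$ and with $b=nL+1$. □

### 4.2 All Possible Growth Rates

Theorem 4.1 leaves a range between constant and logarithmic space. We now describe this range exactly. Call $\psi:[1,\infty)\to[1,\infty)$ *admissible* if $\psi(1)=1$, $\psi$ is nondecreasing and $\psi(u)/u$ is nonincreasing. For $\Delta\ge1$, define
$$F_{\Delta,\psi}(n)=\min\{n,\ \Delta\,\psi(\log(2+n/\Delta))\}.$$

**Theorem 4.7.**

*(1) For every separability assumption with $D<\infty$, there is an admissible $\psi$ such that $S(n,1/4)\asymp F_{D,\psi}(n)$ for all $n\ge1$.*

*(2) For every $\Delta\ge1$ and every admissible $\psi$, there is a separability assumption with $D\asymp\Delta$ and $S(n,1/4)\asymp F_{\Delta,\psi}(n)$ for all $n\ge1$.*

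*The same holds for every fixed $\varepsilon\in(0,1)$ in place of $1/4$, with constants that depend only on $\varepsilon$.*

Thus the space is linear until $n$ reaches $D$, and from there it follows $\psi$. We first reduce the theorem to a statement about $C(t)$. We then build two families of assumptions on which $C(t)$ reaches a prescribed height at a prescribed $t$. The first handles steep growth and the second handles slow growth.

**Calculation 4.8 (Filters from classifiers).** *For all $n\ge1$ and all integers $t\ge2$,*
$$\min\{C(t),\,n2^{-t}\}\le S(n,1/4)\lesssim\min\{n,\ C(t)+n2^{-t}\}.\tag{4}$$
*Consequently, if $\psi$ is admissible and $C(t)\asymp\Delta\psi(t)$ for all such $t$, then $S(n,1/4)\asymp F_{\Delta,\psi}(n)$.*

*Proof.* Let $m=S(n,1/4)$. If $m<n2^{-t}$, then $2^{-m/n}\ge1-2^{-t}$. Calculation 4.3 then gives a $t$-classifier, so $m\ge C(t)$.

A partitioned Bloom filter with two segments gives $m\le4n$. Calculation 4.5 with $j=2$, followed by Calculation 4.6(1) with $\kappa=\lceil12n2^{-t}\rceil$, gives the other upper bound.

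For the consequence, suppose first that $n\le16\Delta$. Then $F_{\Delta,\psi}(n)\asymp n$, and (4) with $t=2$ gives $m\asymp n$.

Otherwise put $u=\log(n/\Delta)>4$. Since $\Delta\psi(u)\le\Delta u\le n$, we have $F_{\Delta,\psi}(n)\asymp\Delta\psi(u)$. Taking $t=\lceil u\rceil$ in (4) gives the upper bound. Taking $t=\lfloor u/2\rfloor$ gives the lower bound, because $\psi(t)\ge\psi(u)/4$ and $n2^{-t}\ge\Delta2^{u/2}\ge\Delta\psi(u)$. □

In the constructions below, the assumption consists of the listed instances $(X_z,Y_z)$ and all their sub-instances. A builder may start by choosing any $z$ consistent with its input.

**Calculation 4.9 (Few non-keys).** *Let $B\ge1$ and $T\ge2$ be integers, let $q=2^{T+3}$, and let $U=[B]\times[q]$. For $z\in[q]^B$, put $Y_z=\{(i,z_i):i\in[B]\}$ and $X_z=U\setminus Y_z$. Then*
$$C(t)\le B\min\{t,\,T+3\}\quad\text{for all }t\ge2,\qquad C(T)\ge BT/4.$$

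*Proof.* For the upper bound, either store $z$, or store a $t$-bit random hash of each $z_i$ and reject $(i,v)$ when the hash of $v$ matches it.

For the lower bound, run a $T$-classifier on $(X_z,Y_z)$ for a uniform $z$. It rejects $(i,z_i)$ with probability $\alpha\ge3/4$. For an independent uniform $z_i'$, it rejects $(i,z'_i)$ with probability $\beta\le2^{-T}+1/q=\frac98\,2^{-T}$. Writing $H$ for binary entropy, data processing gives
$$I(z_i;r,M)\ge\alpha\log\frac1\beta-H(\alpha)\ge\tfrac34(T-0.17)-0.82\ge\tfrac T4 .$$
Summing over $i$ and using (1) completes the proof. □

**Calculation 4.10 (A well-separated ball).** *There is an absolute constant $K$ with the following property. For every real $a\ge1$ and integer $T>Ka$, some assumption on a finite universe has*
$$C(t)\lesssim1+a\min\{1,\,t/T\}\quad\text{for all }t\ge2,\qquad C(T)\gtrsim a.$$

*Proof.* Put $d=\lfloor T/4\rfloor-1$ and $q=\lceil\sqrt{T/a}\rceil$. By choosing $K$ large, we make both $d$ and $q$ larger than any constant needed below. On $U=[q]^d$ with the Euclidean norm, define for each $z\in U$
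$$X_z=\{x:\|x-z\|\le2\sqrt d\},\qquad Y_z=\{y:\|y-z\|\ge q\sqrt d/4\}.$$
Every key is within $\ell_1$-distance $2d$ of $z$, so
$$|X_z|\le2^d\binom{3d}{d}\le16^d\le2^{T-4}.\tag{5}$$

*Upper bound.* Let $g$ be a standard Gaussian vector, let $\lambda=q\sqrt d/128$, and define the binned projection $h(v)=\lfloor\langle g,v\rangle/\lambda\rfloor\bmod32$. Store the five bits of $h(z)$, and accept $v$ if $h(v)-h(z)\in\{-1,0,1\}$ modulo 32. The variable $\xi=\langle g,v-z\rangle/\lambda$ is a centered Gaussian with standard deviation $\|v-z\|/\lambda$.

For a key, this deviation is at most $256/q$. Rejection requires $|\xi|>1$, which has probability at most $2\exp(-q^2/2^{17})$.

For a non-key, the deviation is at least 32, and acceptance requires $\xi\in32\mathbb Z+(-2,2)$. The density $\phi$ of $\xi$ is unimodal, so for every $u$,
$$\sum_{j\in\mathbb Z}\phi(u+32j)\le\tfrac1{32}+\max\phi\le\tfrac1{16}.$$
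Integrating over $u\in(-2,2)$ bounds the acceptance probability by $1/4$.

We therefore have a five-bit $t_0$-classifier with $t_0=\lfloor q^2/2^{17}\rfloor-1\asymp T/a$. Calculation 4.5 gives $C(t)\le50\lceil t/t_0\rceil\lesssim1+at/T$.

In particular, $O(a)$ bits suffice for error $2^{-T}$ on keys and $1/16$ on non-keys. By (5), this scheme rejects some key with probability at most $1/16$. When that happens, let the builder set a flag that accepts everything. The result never rejects a key, so $C(t)\lesssim a$ for every $t$.

*Lower bound.* Let $\mu$ be uniform on $U$. Draw $z\sim\mu$ and run an $m$-bit $T$-classifier on $(X_z,Y_z)$. By (5), we have $X_z\subseteq A$ with probability at least $15/16$.

For an independent $y\sim\mu$, the quantity $\|y-z\|^2$ is a sum of $d$ independent terms in $[0,q^2]$, each of mean $(q^2-1)/6\ge q^2/8$. Hoeffding's inequality gives $\Pr\{y\notin Y_z\}\le e^{-d/128}\le1/16$. Hence $\mathbb E\,\mu(A)\le5/16$, and so $\mu(A)>1/2$ with probability at most $5/8$.

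It follows that $X_z\subseteq A$ and $\mu(A)\le1/2$ hold together with probability more than $1/4$. Fix a seed for which this remains true. By the pigeonhole principle, some string $M$ has $\mu(A(r,M))\le1/2$ and
$$Z=\{z:X_z\subseteq A(r,M)\}\quad\text{satisfies}\quad\mu(Z)\ge2^{-m-2}.$$
The set $W=U\setminus A(r,M)$ has measure at least $1/2$, and its distance from $Z$ exceeds $2\sqrt d$.

Let $N$ be the standard normal distribution function, and define $\Gamma(g)=(\lceil qN(g_i)\rceil)_{i\le d}$. This map carries Gaussian measure to $\mu$, and it satisfies
$$\|\Gamma(g)-\Gamma(g')\|\le\tfrac q2\|g-g'\|+\sqrt d .$$
So the preimages of $Z$ and $W$ are at distance at least $2\sqrt d/q$. Gaussian concentration [17] states that two Borel sets at distance $\rho$ have standard Gaussian measures whose product is at most $e^{-\rho^2/4}$. Thus $2^{-m-3}\le e^{-d/q^2}$, and $4m\ge m+3\ge d/q^2\gtrsim a$. □

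*Proof of Theorem 4.7.* (1) Define
$$\psi(u)=\frac1D\,\inf_{t\ge2}\,C(t)\max\{1,\,u/t\},$$
where $t$ ranges over integers. Since $C$ is nondecreasing, $\psi(1)=1$. The other two conditions for admissibility hold for each term and pass to the infimum.

For an integer $u\ge2$, the choice $t=u$ gives $D\psi(u)\le C(u)$. For every $t$, Calculation 4.5 gives
$$C(u)\le10\lceil u/t\rceil C(t)\le20\,C(t)\max\{1,u/t\}.$$
Hence $C(u)\asymp D\psi(u)$, and Calculation 4.8 applies.

(2) For each integer $T\ge2$, put $a_T=\Delta\psi(T)$. There is an assumption $\mathcal F_T$ on a finite universe whose classifier sizes $C_T$ satisfy
$$C_T(t)\lesssim1+a_T\min\{1,t/T\},\qquad C_T(T)\gtrsim a_T .$$
When $T>Ka_T$, this is Calculation 4.10. Otherwise use Calculation 4.9 with $B=\lceil a_T/T\rceil\le(K+1)a_T/T$.

Place these assumptions on disjoint universes, and let $\mathcal F$ be their union. Every instance lies in one universe, and the query rule can see which universe a point belongs to. Therefore $C(t)=\sup_TC_T(t)$.

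Admissibility gives $a_T\min\{1,t/T\}\le\Delta\psi(t)$ for all $T$, so $C(t)\lesssim\Delta\psi(t)$. The term $T=t$ gives the reverse inequality. Calculation 4.8 again applies.

Finally, intersecting $j$ independent filters shows that $S(n,\varepsilon^j)\le jS(n,\varepsilon)$. So any two fixed values of $\varepsilon$ give the same space up to a constant factor. □

In particular, memory independent of $n$, which is the goal of [4], is possible at fixed $\varepsilon$ exactly when $\sup_tC(t)<\infty$.

### 4.3 Data That Is Not Separable

When keys and non-keys are only partly distinguishable, the natural measure is the number of bits per key. A *workload* is a pair $(P,Q)$ of distributions on $U$ with finite, disjoint supports. Let $\mathcal W$ be any nonempty set of workloads. We require no closure property.

The builder now receives a workload in $\mathcal W$ and $n$ i.i.d. keys from $P$. The filter must accept all the keys. It must accept an independent query from $Q$ with overall probability at most $\varepsilon$. Let $S_{\mathcal W}(n,\varepsilon)$ be the least size of such a scheme. The query rule depends on $\mathcal W$ only, so information about the particular workload is charged.

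Define
$$R(\varepsilon)=\inf_\Phi\ \sup_{(P,Q)\in\mathcal W}\ \inf_w\ \mathbb E_{x\sim P}\log\frac1{\langle w,\Phi(x)\rangle}.$$
Here $\Phi$ ranges over bounded maps $U\to\ell^2$. The vector $w$ satisfies $\|w\|\le1$, $0\le\langle w,\Phi\rangle\le1$ on $U$, and $\mathbb E_Q\langle w,\Phi\rangle\le\varepsilon$. A constant map shows that $R(\varepsilon)\le L$.

**Theorem 4.11.** *For every $\mathcal W$ and every fixed $\varepsilon\in(0,1)$,*
$$nR(\varepsilon)\le S_{\mathcal W}(n,\varepsilon)\le nR(\varepsilon)+o(n).$$
*The lower bound holds for every $n$. For large $n$, any rate above $R(\varepsilon)$ is achieved by a backup filter together with a model that stores one sign for each of $k$ random projections of a fixed feature map. The builder needs only the keys and $k'$ samples from $Q$, and both $k$ and $k'$ are independent of $n$.*

*Proof.* Write $R=R(\varepsilon)$. Given an $m$-bit filter, Calculation 4.4 expresses its acceptance probabilities on every workload as $\langle w,\Phi\rangle$, for one bounded map $\Phi$. These vectors $w$ are feasible, and Calculation 4.2 gives $R\le m/n$.

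For the upper bound, fix $\eta\in(0,1/12)$ and put $\tau=\eta\varepsilon$. Choose a map $\Phi$, with norms at most some $B$, such that every workload has a feasible $f=\langle w,\Phi\rangle$ with $\mathbb E_P\log(1/f)\le R+\eta$. By adding a coordinate on which $\Phi$ vanishes, we may take $\|w\|=1$.

For Gaussian vectors $g_1,\dots,g_k$ and signs $b\in\{\pm1\}^k$, define
$$f_b(v)=\frac{\sqrt{\pi/2}}{k}\sum_{j=1}^kb_j\langle g_j,\Phi(v)\rangle .$$
Let the score $s_b$ be $(1-6\eta)f_b+\tau$, truncated to $[\tau,1]$.

*A good choice of signs exists.* Put $b^*_j=\operatorname{sign}\langle g_j,w\rangle$. Then $f_{b^*}(v)$ has mean $f(v)$ and variance at most $\pi B^2/(2k)$. The function $s=(1-6\eta)f+\tau$ takes values in $[\tau,1]$, so $|s_{b^*}-s|\le|f_{b^*}-f|$. Choose $k$ large in terms of $B,\eta,\varepsilon$. By Markov's inequality, except with probability $\tau/2$,
$$\mathbb E_P|s_{b^*}-s|+\mathbb E_Q|s_{b^*}-s|\le\eta\tau .$$
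The logarithm is $1/(\tau\ln2)$-Lipschitz on $[\tau,1]$, and $-\log(1-6\eta)\le12\eta$. Hence
$$\mathbb E_Qs_{b^*}\le\varepsilon-4\tau,\qquad \mathbb E_P\log(1/s_{b^*})\le R+15\eta .$$

*The builder finds good signs.* Apply Hoeffding's inequality twice. For $n$ large in terms of $\eta$ and $\varepsilon$, except with probability $\tau/2$, the choice $b=b^*$ satisfies
$$\sum_{i=1}^n\log\frac1{s_b(x_i)}\le n(R+16\eta).\tag{6}$$
For $k'$ large in terms of $k$ and $\tau$, except with probability $\tau/2$, the mean of $s_b$ over the $k'$ samples is within $\tau$ of $\mathbb E_Qs_b$ for all $2^k$ choices of $b$.

The builder stores any $b$ that satisfies (6) and has sample mean at most $\varepsilon-3\tau$. It then applies Calculation 4.6(2) with score $s_b$ and $\beta=\tau/2$. If no such $b$ exists, it sets a flag that accepts everything.

Outside the three exceptional events, $b^*$ qualifies, and every qualifying $b$ has $\mathbb E_Qs_b\le\varepsilon-2\tau$. A query is never a key, so the false positive rate is at most
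$$(\varepsilon-2\tau)+\tau/2+3\tau/2=\varepsilon.$$
The space is $n(R+16\eta)$ plus a term independent of $n$. All parameters were chosen uniformly over $\mathcal W$, and $\eta$ is arbitrary. □

Thus any number of bits per key that an arbitrary filter achieves at one value of $n$ is matched, up to $o(1)$, by a learned filter at all large $n$.

### 4.4 The Value of Fitting the Keys

Bhattacharya et al. [4] argue that a filter gains from fitting its keys rather than generalizing. Theorem 4.11 shows that a model of bounded size is enough in the limit. We now measure the gain at finite $n$.

A $k$-bit *score model* is built from an instance $(X,Y)\in\mathcal F$, which we regard as a population. Its $k\ge0$ bits and the seed determine a score $s:U\to[0,1]$ with $\mathbb E\,s(y)\le\varepsilon$ for all $y\in Y$. The stored keys $X'\subseteq X$ are chosen afterwards. A backup passes a non-key $v$ with probability $s(v)$, and we charge it only the ideal cost of $\log(1/s(x))$ bits per stored key, as in the objective of [20]. The best total cost is
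$$G(n,\varepsilon)=\inf_{\text{models}}\Big(k+\sup_{(X,Y)\in\mathcal F}\ \max_{X'\subseteq X,\ |X'|\le n}\ \sum_{x\in X'}\mathbb E\log\frac1{s(x)}\Big).$$
This definition excludes models trained on $X'$ itself, since such a model could be any filter.

**Theorem 4.12.** *Let $L$ exceed a sufficiently large absolute constant.*

*(1) For every separability assumption and every $n$, $\;G(n,\varepsilon)\lesssim\dfrac{L}{\log L}\,S(n,\varepsilon)$.*

*(2) For every $n\ge L$ there is a separability assumption, depending on $n$ and $\varepsilon$, with $S(n,\varepsilon)\lesssim n\log L$ and $G(n,\varepsilon)\ge nL/8$.*

*Proof.* (1) Put $m=S(n,\varepsilon)$ and $\rho=m/n$. If $\rho\ge\frac14\log L$, the constant score $\varepsilon$ costs at most $nL\le4mL/\log L$.

Otherwise, Calculation 4.3 gives a scheme that accepts each key with probability at least $p=2^{-\rho}$. Here $p\ge L^{-1/4}$ and $1-p\le\rho$. Store $j=\lceil\sqrt L\rceil$ independent copies. Give a point score 1 if at least two copies accept it, and score $\varepsilon/2$ otherwise.

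A non-key has expected score at most $j^2\varepsilon^2/2+\varepsilon/2\le\varepsilon$. A key receives the low score with probability at most
$$j(1-p)^{j-1}\le j\rho\,e^{-(j-2)L^{-1/4}}\le\frac\rho{L+1}.$$
The total cost is at most $jm+n\rho=(j+1)m\lesssim mL/\log L$.

(2) Put $\Lambda=\lceil L\rceil$ and $J=n\Lambda^2$. Fix an alphabet of size $8\binom J\Lambda$. A vector $z$ assigns a symbol $z_\sigma$ to each $\Lambda$-element set $\sigma\subseteq[J]$. A point is a pair $(j,v)$ consisting of a *type* $j\in[J]$ and a symbol $v_\sigma$ for every $\sigma\ni j$. Write $z^{(j)}=(z_\sigma)_{\sigma\ni j}$. Our assumption consists of all sub-instances of
$$X_z=\{(j,z^{(j)}):j\in[J]\},\qquad Y_z=\{(j,v):v_\sigma\ne z_\sigma\text{ for all }\sigma\ni j\}.$$

*A small filter.* List the types of the at most $n$ stored keys, using $\lceil n\log(eJ/n)\rceil\lesssim n\log L$ bits. Cut the sorted list into at most $\lceil n/\Lambda\rceil$ groups of at most $\Lambda$ types. Assign to each group the first set $\sigma$ that contains it, and store a $\Lambda$-bit random hash of $z_\sigma$. These hashes take at most $n+\Lambda\lesssim n$ bits.

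Accept $(j,v)$ if $j$ is listed and $v_\sigma$ has the stored hash, where $\sigma$ is assigned to the group of $j$. Every stored key passes. A non-key passes with probability at most $2^{-\Lambda}\le\varepsilon$.

*No small score model.* Suppose a $k$-bit model has backup cost at most $nL/8$. Run it on $(X_z,Y_z)$ for a uniform $z$, and draw a uniform type $j$. The $n$ most expensive keys cost at least $n$ times the average, so
$$\mathbb E\log\frac1{s(j,z^{(j)})}\le\frac L8.$$
By Markov's inequality, $s(j,z^{(j)})\ge\sqrt\varepsilon$ with probability at least $3/4$.

For an independent uniform $z'$, the point $(j,z'^{(j)})$ lies in $Y_z$ with probability at least $7/8$. Its score is therefore at least $\sqrt\varepsilon$ with probability at most $\sqrt\varepsilon+1/8\le1/4$. Pinsker's inequality gives
$$\frac1J\sum_{j=1}^JI(z^{(j)};r,M)\ge\frac12 .$$

Order the sets $\sigma$ arbitrarily. The chain rule and the independence of the symbols give
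$$I(z^{(j)};r,M)\le\sum_{\sigma\ni j}I(z_\sigma;r,M\mid z_{<\sigma}).$$
Each $\sigma$ contains $\Lambda$ types, so the sum of the right side over $j$ is $\Lambda\,I(z;r,M)\le\Lambda k$. Hence $k\ge J/(2\Lambda)\ge nL/2$. □

### 4.5 Practical Considerations

The lower bounds on $S(n,\varepsilon)$ also hold when the builder is given a query distribution on $Y$ and must control only the average false positive rate. To see this, fix the query rule and the instance. The acceptance vectors of builders with no false negatives form a polytope, as in Calculation 4.3. If every distribution on $Y$ can be handled, the minimax theorem gives one builder that handles every $y\in Y$.

The guarantee of PVBF extends to every point $y$ with $\langle w,\Phi(y)\rangle\le-\gamma$, whether or not the builder saw it. Once features are chosen, its parameters follow from $n$, $\varepsilon$ and the measured margin.

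Our results concern space. The feature maps in Theorems 4.1 and 4.11 may be expensive to evaluate, and Calculation 4.6(2) uses exhaustive search. Also, $\gamma^{-2}$ may be much larger than $D$. So PVBF is logarithmic whenever any saving is possible, but we do not claim that it is optimal for every assumption.

## 5 APPLICATIONS

We now apply the bounds to two common forms of separability.

### 5.1 Data with a Margin

Let $U$ consist of the finitely supported rational vectors in the unit ball of $\ell^2$. Let $\mathcal F_\gamma$ contain all instances with margin $\gamma$ under the identity map.

**Corollary 5.1.** *For $\gamma\le1/5$, $\varepsilon\le1/4$ and $n\ge1$, the assumption $\mathcal F_\gamma$ has $D\asymp\gamma^{-2}$ and*
$$S(n,\varepsilon)\asymp\min\big\{nL,\ \gamma^{-2}\big(L+\log(1+\gamma^2n)\big)\big\}.$$

*Proof.* A standard Bloom filter and PVBF give the upper bounds on $S$, and (3) gives $D\lesssim\gamma^{-2}$.

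For the lower bounds, put $B=\lfloor1/(20\gamma^2)\rfloor\ge1$. Consider the points $(e_0+e_i)/2$ for $i\ge1$, where the $e_i$ are the standard basis vectors. For a set $E$ of at most $B$ indices, the vector
$$\frac{2\sum_{i\in E}e_i-e_0}{\sqrt{4B+1}}$$
separates the points indexed by $E$ from the rest with margin at least $\gamma$. Hence every instance on these points with $|X|\le B$ or $|Y|\le B$ belongs to $\mathcal F_\gamma$.

First draw $n'=\min\{n,B\}$ keys uniformly from a large finite set $V$ of these points, and let the rest of $V$ be non-keys. Every point of $V$ is accepted with probability at most $\varepsilon+n'/|V|$. Calculation 4.2, with $|V|\to\infty$, gives $S(n,\varepsilon)\ge n'L$. This settles the case $n\le16B$.

Next, $\mathcal F_\gamma$ contains a copy of the assumption in Calculation 4.9 for every $T$. So $C(t)\ge Bt/4$ for all $t$, and in particular $D\gtrsim B$. For $n>16B$, inequality (4) with $t=\lfloor\frac12\log(n/B)\rfloor$ gives $S(n,\varepsilon)\gtrsim B\log(n/B)$. Together with $S(n,\varepsilon)\ge BL$, this proves the claim. □

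Thus the better of a standard Bloom filter and PVBF is optimal for $\mathcal F_\gamma$ up to a constant factor, and (2) is tight for $n\ge D$. In unbounded dimension, a margin alone does not give memory independent of $n$.

### 5.2 Thresholds

Consider the assumption that every key is smaller than every non-key.

**Corollary 5.2.** *On $b$-bit integers, this assumption has $S(n,1/4)\asymp\min\{n,b\}$. On all integers, it has $S(n,\varepsilon)\ge nL$ for every $n$ and $\varepsilon$.*

*Proof.* Comparing two $b$-bit integers with error $1/4$ requires $\Omega(b)$ bits of public-coin one-way communication [18]. Storing the threshold takes at most $b+1$ bits. So $C(t)\asymp b$, and Calculation 4.8 applies with $\psi=1$. On all integers $D=\infty$, and Theorem 4.1 applies. □

The second statement extends to every assumption that contains this one, including separability by halfspaces or decision trees of unbounded precision. A perfect classifier with a single parameter therefore need not save even one bit.

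## 6 CONCLUSIONS

We determined the space of static data-aware filters, with free hash functions, under separability assumptions that are closed under deleting points. Such an assumption either saves nothing or is a margin condition in some feature space, in which case random projections reduce the space to logarithmic. At fixed false positive rate, we identified every space function that can occur, up to constant factors. We also showed that projection scores attain the optimal limiting bits per key on i.i.d. workloads. For small false positive rates, we found the largest possible gain from fitting the stored keys.

Two questions are not settled here. Our examples with growth strictly between constant and logarithmic leave some points as neither keys nor non-keys, and we have not shown that these rates occur when every point is labelled. A joint classification in $n$ and $\varepsilon$ also remains to be found.

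## REFERENCES

[1] Noga Alon, Shay Moran, Hilla Schefler, and Amir Yehudayoff. 2024. A Unified Characterization of Private Learnability via Graph Theory. In *COLT*.

[2] Amos Beimel, Kobbi Nissim, and Uri Stemmer. 2019. Characterizing the Sample Complexity of Pure Private Learners. *JMLR* 20.

[3] Ioana Bercea, Jakob Bæk Tejs Houen, and Rasmus Pagh. 2022. Daisy Bloom Filters. arXiv:2205.14894.

[4] Arindam Bhattacharya, Chathur Gudesa, Amitabha Bagchi, and Srikanta Bedathur. 2022. New Wine in an Old Bottle: Data-Aware Hash Functions for Bloom Filters. *PVLDB* 15(9), 1924–1936.

[5] Larry Carter, Robert Floyd, John Gill, George Markowsky, and Mark Wegman. 1978. Exact and Approximate Membership Testers. In *STOC*.

[6] Francis Chang, Wu-chang Feng, and Kang Li. 2004. Approximate Caches for Packet Classification. In *INFOCOM*.

[7] Moses Charikar. 2002. Similarity Estimation Techniques from Rounding Algorithms. In *STOC*.

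[8] Zhenwei Dai and Anshumali Shrivastava. 2020. Adaptive Learned Bloom Filter (Ada-BF). In *NeurIPS*.

[9] Ofir David, Shay Moran, and Amir Yehudayoff. 2016. On Statistical Learning via the Lens of Compression. arXiv:1610.03592.

[10] Vitaly Feldman and David Xiao. 2014. Sample Complexity Bounds on Differentially Private Learning via Communication Complexity. In *COLT*. arXiv:1402.6278.

[11] Mayank Goswami, Rasmus Pagh, Francesco Silvestri, and Johan Sivertsen. 2017. Distance Sensitive Bloom Filters Without False Negatives. In *SODA*.

[12] Anxin Guo and Jingwei Li. 2026. Hallucination is a Consequence of Space-Optimality: A Rate-Distortion Theorem for Membership Testing. arXiv:2602.00906.

[13] Tim Kraska, Alex Beutel, Ed H. Chi, Jeffrey Dean, and Neoklis Polyzotis. 2018. The Case for Learned Index Structures. In *SIGMOD*.

[14] Ilan Kremer, Noam Nisan, and Dana Ron. 1999. On Randomized One-Round Communication Complexity. *Computational Complexity* 8.

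[15] Haoyu Li, Liuhui Wang, Qizhi Chen, et al. 2023. ChainedFilter: Combining Membership Filters by Chain Rule. arXiv:2308.13632.

[16] Nati Linial and Adi Shraibman. 2009. Learning Complexity vs Communication Complexity. *Combinatorics, Probability and Computing* 18.

[17] Bernard Maurey. 1991. Some Deviation Inequalities. *Geometric and Functional Analysis* 1.

[18] Peter Bro Miltersen, Noam Nisan, Shmuel Safra, and Avi Wigderson. 1998. On Data Structures and Asymmetric Communication Complexity. *JCSS* 57.

[19] Michael Mitzenmacher. 2018. A Model for Learned Bloom Filters and Optimizing by Sandwiching. In *NeurIPS*.

[20] Kapil Vaidya, Eric Knorr, Tim Kraska, and Michael Mitzenmacher. 2021. Partitioned Learned Bloom Filter. In *ICLR*.
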